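# The Logit-Response Dynamics with Serially Dependent Revision Opportunities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alós-Ferrer and Netzer identified the stochastically stable states of the logit-response dynamics when the set of revising players is drawn independently in each period. We extend their theorem to every exogenous, stationary and ergodic sequence of revising sets in which the waiting time for each possible finite pattern has finite moments of all orders. No Markov or mixing assumption is needed. A tree formula, which depends only on the payoffs and on which patterns are possible, gives the long-run probability of each state up to a constant factor as noise vanishes. For asynchronous learning the moment condition is exact: once consecutive revisions by the same player are merged, the formula identifies the stochastically stable states of all finite games if and only if the condition holds.

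**Keywords:** Learning in games, logit-response dynamics, stochastic stability, random environments.

**JEL Classification Numbers:** C72, C73, D83.

## 1 Introduction

A model of learning in games has to say how players revise their strategies and when they get to do so. Since Kandori, Mailath, and Rob (1993) and Young (1993), the usual prediction drawn from such a model is the set of *stochastically stable states*, those which keep positive long-run probability as the noise in players' choices disappears. Under the logit rule of Blume (1993), this noise is tied to payoffs, so that costly errors are rarer than cheap ones.

Alós-Ferrer and Netzer (2010, Theorem 1) characterized the stochastically stable states of the logit rule in all finite games. They are the roots of trees which minimize a sum of payoff losses, called *waste*. The theorem allows any distribution of the set of revising players within a period. Across periods, however, the draws must be independent and identically distributed. This excludes players who follow calendars, who react in turn, or who go through spells of inattention. If the dependence is generated by a finite Markov chain, one can enlarge the state space and apply the tree formula of Freidlin and Wentzell (1998) again. In general, there is no finite chain to which that formula applies.

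Later work has examined the timing of revisions from several angles. Marden and Shamma (2012) relax one-at-a-time updating in potential games, and Alós-Ferrer and Netzer (2015) give conditions under which a prediction is common to many revision processes. Both work with finite Markov chains. Istrate, Marathe, and Ravi (2008) and Istrate (2018) consider adversarial or Markovian schedules in particular games, and Collins, Hines, Barboza, and Brown (2021) give sufficient conditions for the stability of a given profile under history-dependent payoffs. The closest result for general stationary dependence appears to be that of González-Tokman and Peters (2024). They compute the limit distribution of chains in an ergodic environment whose transition matrices are first-order perturbations of the identity, with bounded coefficients. Under the logit rule, errors have many different orders, and the unperturbed dynamics itself depends on the environment.

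Here we let the revising sets form an exogenous, stationary and ergodic sequence. We call it *rapidly recurrent* if the waiting time for each possible finite pattern has finite moments of all orders. Under this condition, Theorem 1 determines the long-run probability of every state up to a constant factor. The formula uses only the payoffs and the list of possible patterns. When every pattern over the revising sets is possible, it reduces to the formula of Alós-Ferrer and Netzer.

We then ask whether the condition can be weakened. For asynchronous learning, with repeated revisions by one player merged, it cannot: for *every* sequence which violates it, we construct a game in which the formula selects the wrong set of states. This also identifies exactly which stationary ergodic orders of play make the same prediction as Blume's random order in all games.

Section 2 sets up the model. Section 3 states the characterization, which is proved in the Appendix. Section 4 proves the converse for asynchronous learning. Section 5 carries both results over to other learning rules, and Section 6 collects what remains open.

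## 2 The Logit-Response Dynamics

### 2.1 Logit Choice and Waste

Consider a finite game with players $I=\{1,\dots,N\}$, strategy sets $S_i$, and payoffs $u_i$ on $S=\prod_i S_i$. A player $i$ who revises in state $s$ chooses $s_i'$ with probability proportional to $e^{\beta u_i(s_i',s_{-i})}$. When the players in $J\subseteq I$ revise, they choose independently and everybody else stays put. Let $P_J$ be the resulting transition matrix. The *waste* of a transition is

$$w_J(s,s')=\sum_{j\in J}\Big(\max_{s_j''}u_j(s_j'',s_{-j})-u_j(s_j',s_{-j})\Big)$$

if $s$ and $s'$ agree outside $J$, and $w_J(s,s')=\infty$ otherwise. Dividing the numerator and denominator of each choice probability by the largest term gives

$$|S|^{-1}e^{-\beta w_J(s,s')}\le P_J(s,s')\le e^{-\beta w_J(s,s')}.\tag{1}$$

A *pattern* is a finite list $v=(J_0,\dots,J_{n-1})$ of revising sets, with length $|v|=n$. Put $P_v=P_{J_0}\cdots P_{J_{n-1}}$. Let $w_v(s,s')$ be the minimum of $\sum_t w_{J_t}(s^t,s^{t+1})$ over paths with $s^0=s$ and $s^n=s'$. Then $P_v(s,s')\ge |S|^{-|v|}e^{-\beta w_v(s,s')}$.

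### 2.2 Revision Sequences

**Definition 1.** A *revision sequence* is a stationary ergodic sequence $\omega=(J_t)_{t\in\mathbb Z}$ of subsets of $I$ such that $\Pr(i\in J_0)>0$ for every $i$. Its *language* $\mathcal L$ is the set of patterns which have positive probability.

The law of $\omega$ does not depend on $\beta$. Given $\omega$, play is a Markov chain $(X_t)$ which moves from $X_t$ to $X_{t+1}$ according to $P_{J_t}$. We write $\sigma$ for the shift and $\omega[t]=(J_0,\dots,J_{t-1})$. Let $\Omega$ be the set of sequences all of whose finite pieces belong to $\mathcal L$. It has probability one.

By ergodicity, $\mathcal L$ contains a pattern $u$ in which every player revises. Fix one. All entries of $w_u$ are finite, and we denote the largest by $\Delta$. The matrix $P_u$ is positive, so it strictly contracts total variation distance. Since $u$ almost surely occurs infinitely often in the past, the rows of $P_{J_{-n}}\cdots P_{J_{-1}}$ converge to a common vector $\nu^\beta(\omega)$, and

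$$\nu^\beta(\sigma\omega)=\nu^\beta(\omega)P_{J_0}.\tag{2}$$

This construction is standard for chains in random environments (see Cogburn (1984)). By stationarity, for any initial state,

$$\mu^\beta(s):=\lim_{t\to\infty}\Pr(X_t=s)=\mathbb E\,\nu^\beta(s).$$

A state is *stochastically stable* if $\liminf_{\beta\to\infty}\mu^\beta(s)>0$. For i.i.d. revising sets, $\mu^\beta$ is the invariant distribution and this is the usual notion.

### 2.3 Rapid Recurrence

For a pattern $v$, let $T_v=\inf\{t\ge0:(J_t,\dots,J_{t+|v|-1})=v\}$.

**Definition 2.** A revision sequence is *rapidly recurrent* if $\mathbb E\,T_v^p<\infty$ for all $v\in\mathcal L$ and all $p\ge1$.

Waiting times have geometric tails for i.i.d. sequences and for functions of irreducible finite Markov chains. The condition also holds for stationary sequences assembled from i.i.d. spells whose lengths have all moments, such as lognormal spells of inattention. At the other extreme, it holds for deterministic calendars $J_t=f(z+t\chi \bmod 1)$, where $z$ is uniform, $\chi$ is irrational and $f$ is constant on each of finitely many intervals. In that case each waiting time is bounded, although the driving rotation is not mixing.

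## 3 Stochastic Stability

Under serial dependence, two paths which are separately possible need not be possible one after the other. We therefore measure waste between dates at which the revision sequence looks alike.

A *marker* is a nonempty set $A\subseteq\Omega$ obtained by fixing the revising sets on a finite interval of dates, in such a way that $(J_{-|u|},\dots,J_{-1})=u$. Every marker has positive probability. It *occurs at* $t$ if $\sigma^t\omega\in A$. A *refinement* of $A$ is a marker contained in $A$. Define

$$V_A(s,s')=\min\{w_{\omega[t]}(s,s'):\ \omega\in A,\ t\ge1,\ \sigma^t\omega\in A\},$$

$$H_A(s,s')=\min\{w_{\omega[t]}(s,s'):\ \omega\in A,\ t\ge0\}.$$

Both are at most $\Delta$. Indeed, $A$ recurs at some $t\ge|u|$, and one can follow best responses until the final copy of $u$ begins. Only finitely many sums of one-period wastes lie in $[0,\Delta]$. Hence the minima exist, and only finitely many pairs $(V_A,H_A)$ arise.

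**Definition 3.** A marker $A$ is *saturated* if $V_{A'}=V_A$ and $H_{A'}=H_A$ for every refinement $A'$.

Refinement cannot lower an entry, so any marker which maximizes the sum of all entries is saturated. The device is similar in spirit to the essential values of a cocycle (Schmidt (1977)). Fix a saturated marker $A$ and write $V=V_A$ and $H=H_A$.

**Lemma 1.** *(a) Every row of $V$ and of $H$ contains a zero, and*

$$V(s,s'')\le V(s,s')+V(s',s''),\qquad H(s,s'')\le V(s,s')+H(s',s'').$$

*(b) There are a refinement $B$ of $A$ and an integer $n_B\ge|u|$ with the following property. For all $s,s'$ there are dates $1\le t\le n_B$ and $0\le t'\le n_B$ such that every $\omega\in B$ satisfies*

$$\sigma^t\omega\in A,\qquad w_{\omega[t]}(s,s')=V(s,s'),\qquad w_{\omega[t']}(s,s')=H(s,s').$$

*Proof.* (a) Best responses provide the zeros. Let $(\omega,t)$ attain $V(s',s'')$. Let $A'$ be a refinement which fixes enough of $\omega$ to determine both $\omega[t]$ and the occurrence of $A$ at $t$. By saturation, $V(s,s')$ is attained between two occurrences of $A'$. The second occurrence is followed by the pattern $\omega[t]$ and an occurrence of $A$, so the two paths can be joined. The same argument applies to $H(s',s'')$.

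(b) Treat the entries of $V$ and $H$ one at a time. By saturation, the next entry is attained by some sequence in the current refinement. Refine further by fixing a sufficiently long piece of that sequence. ∎

Call a finite-valued nonnegative matrix a *waste matrix* if it satisfies the triangle inequality and has a zero in every row. For such a matrix, the relation $V(s,s')=0$ is transitive. A state $s$ is *recurrent* if $V(s,s')=0$ implies $V(s',s)=0$. The recurrent states split into *classes*, within which $V$ vanishes. Leaving a class has positive waste, and every state reaches some class at zero waste.

By the triangle inequality, $V(s,s')$ is unchanged when either argument moves within a class. By Lemma 1(a), the same holds for the first argument of $H$. We may thus write $V(a,b)$, $V(s,b)$, $V(a,s)$ and $H(a,s)$ for classes $a,b$.

### 3.1 A Characterization

Following Young (1993), we build trees on the classes. An *$a$-tree* is a directed graph on the set of classes in which no edge leaves $a$, exactly one edge leaves every other class, and all paths lead to $a$. Let $\Phi(a)$ be the minimum over $a$-trees of the sum of $V$ along the edges, and put $U(a)=\Phi(a)-\min_b\Phi(b)$.

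**Definition 4.** The *stochastic potential* of a state $s$ is

$$W(s)=\min_a\ \{U(a)+H(a,s)\}.$$

Its minimum value is zero. The construction uses only the payoffs and the language $\mathcal L$.

**Theorem 1.** *Consider any finite game and any rapidly recurrent revision sequence. There is a constant $C$ such that, for all states $s$ and all sufficiently large $\beta$,*

$$C^{-1}e^{-\beta W(s)}\le\mu^\beta(s)\le C\,e^{-\beta W(s)}.\tag{3}$$

*In particular, the stochastically stable states are exactly the zeros of $W$, and $\mu^\beta(s)\to0$ for all other states.*

It follows that, for such sequences, $W$ does not depend on the choice of $u$ or of the saturated marker.

The proof is given in the Appendix. Its main difficulty is that the current state is correlated with the revision opportunities to come. A rare state may be reached mostly during atypical stretches of the sequence, so transition probabilities cannot simply be averaged. Moreover, deciding ties between classes requires estimates which lose only a constant factor.

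### 3.2 The Role of the Language

Let $q$ be a distribution over revising sets under which every player can revise, and let $\mathcal R$ be its support. The potential $W_q(s)$ of Alós-Ferrer and Netzer is the minimum, over $s$-trees on $S$, of the sum of $\min_{J\in\mathcal R}w_J$ along the edges.

**Corollary 1.** *Suppose that a revision sequence is rapidly recurrent and that its language consists of all patterns over $\mathcal R$. Then (3) holds with $W=W_q-\min W_q$.*

*Proof.* The i.i.d. sequence with law $q$ is rapidly recurrent and has the same language, so it satisfies (3) with the same $W$. For an irreducible finite chain with matrix $Q$, the invariant probability of $s$ is proportional to

$$\sum_{s\text{-trees }T}\ \prod_{(y,y')\in T}Q(y,y')\tag{4}$$

(Freidlin and Wentzell (1998, Chapter 6, Lemma 3.1)). Apply this to $Q=\sum_Jq_JP_J$, use (1), and compare exponents. ∎

The theorem of Alós-Ferrer and Netzer is the i.i.d. case of Corollary 1. When some patterns are impossible, the prediction can change.

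**Example 1.** Three players, indexed modulo 3, choose between 0 and 1. Strategy 0 pays zero. Player $i$'s payoff from strategy 1 is as follows.

| | $s_{i+1}=0$ | $s_{i+1}=1$ |
|---|---|---|
| $s_{i-1}=0$ | $-2$ | $-1$ |
| $s_{i-1}=1$ | $-3$ | $4$ |

Let players revise in the cyclic order $1,2,3$, with a uniformly random phase. Every marker is a single sequence and hence saturated. The classes are $\{000\}$ and $\{111\}$, and $V(111,000)=4$.

Starting from $000$, the first choice of 1 wastes 2. The first time two consecutive revisers choose 1, the second of them wastes 3, after which best responses lead to $111$. Hence $V(000,111)=5$, and only $000$ is stochastically stable. Under the order $1,3,2$, the second error wastes 1 instead of 3, and only $111$ is stochastically stable.

## 4 Asynchronous Learning

### 4.1 Merging Repeated Revisions

Let $N\ge2$. A revision sequence is *asynchronous* if $J_t=\{i_t\}$ for all $t$. Since $P_{\{i\}}^2=P_{\{i\}}$, a run of revisions by one player has the same effect as a single revision. Define the *reduction* of the sequence by conditioning on $E=\{i_{-1}\ne i_0\}$ and replacing each run by one entry. Induced maps of ergodic transformations are measure preserving and ergodic, so the reduction is again a revision sequence.

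A sequence and its reduction have the same stochastically stable states. To see this, let $\rho$ be the length of the run starting at date 0, and let $g_\beta=(\nu^\beta P_{J_0})(s)$. The long-run probability of $s$ is $\mathbb E[g_\beta\mid E]$ under the reduction. By Kac's formula, recalled in (11) below, it is $\Pr(E)\,\mathbb E[\rho g_\beta\mid E]$ under the original sequence. Since $0\le g_\beta\le1$ and $\rho\ge1$ is integrable on $E$, these two quantities tend to zero along the same sequences of $\beta$.

Let $\mathcal L^\circ$ be the set of all asynchronous patterns in which no player revises twice in a row. The reduction of i.i.d. asynchronous learning is an irreducible finite Markov chain with language $\mathcal L^\circ$.

### 4.2 A Converse

**Theorem 2.** *Fix $N\ge2$ players and an asynchronous revision sequence, and let $\bar{\mathcal L}$ be the language of its reduction.*

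*(a) The stochastically stable states are the zeros of the potential computed from $\bar{\mathcal L}$ in every finite game if and only if the reduction is rapidly recurrent.*

*(b) The stochastically stable states agree with those of i.i.d. asynchronous learning in every finite game if and only if the reduction is rapidly recurrent and $\bar{\mathcal L}=\mathcal L^\circ$.*

*Proof.* Sufficiency follows from Theorem 1 and Section 4.1. For necessity, replace the sequence by its reduction. Let $\mathcal M=\bar{\mathcal L}$ in case (a) and $\mathcal M=\mathcal L^\circ$ in case (b). If the stated condition fails, some $v\in\mathcal M$ has a waiting time with an infinite moment, possibly because $v$ never occurs. Put $h=|v|$ and $p_m=\Pr(T_v\ge m)$. There is an integer $k\ge2$ with

$$\sup_m\ m^{k-1}p_m=\infty.\tag{5}$$

We construct a game in which a zero of the potential computed from $\mathcal M$ has vanishing long-run probability. Informally, errors raise a counter which is reset whenever $v$ occurs, unless it has already reached $k$.

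*Step 1: The game.* A strategy of player $i$ consists of a *record* in $I^h$, a *counter* in $\{0,\dots,k\}$, and a bit $z_{ij}$ for each $j\ne i$. For $i<j$, say that $i$ *beats* $j$ if $z_{ij}=z_{ji}$, and that $j$ beats $i$ otherwise. Whatever the others do, a player has exactly one choice of bits which beats everybody. The bits serve as bounded time-stamps, a device from distributed computing (see Israeli and Li (1993)).

Player $i$'s *leader* is the opponent who beats all of $i$'s other opponents or, if there is none, the opponent with the lowest index. This depends only on $s_{-i}$. Suppose the leader has record $(x_1,\dots,x_h)$ and counter $c$, and let $x'=(x_2,\dots,x_h,i)$. Player $i$'s payoffs are as follows.

- The *prescribed* strategy pays $0$. It beats everybody and has record $x'$. Its counter is $0$ if $c<k$ and $x'=v$, and is $c$ otherwise.
- If $c<k$ and $x'\neq v$, the same strategy with counter $c+1$ pays $-1$.
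- Every other strategy pays $-k$.

Call a period *regular* if a strategy of one of the first two kinds is chosen. After a regular period, the reviser beats everybody. As nobody revises twice in a row, she is the next reviser's leader. Along regular periods, the record and the counter are thus handed from one reviser to the next. After $h$ such periods, the record lists the last $h$ revisers.

*Step 2: The prediction.* Take any saturated marker $A$ for $\mathcal M$, and let $j$ be the player who revises at date $-1$ on $A$. A recurrent state $y$ has $V(y,y)=0$, so it results from a best response by $j$. Hence $j$ beats everybody in $y$. Call her counter the *level* of $y$.

Along best responses, the counter that is handed on never rises. The level is therefore constant on each class. By ergodicity, some sequence allowed by $\mathcal M$ displays $A$, then $v$, then $A$ again. Best responses along it take any level below $k$ to zero. So every class has level $0$ or $k$.

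Moving from a class of level $0$ to one of level $k$ wastes at least $k$, because it takes either $k$ increments or an irregular period. From a class of level $k$, some class of level $0$ can be reached with waste at most $k$. The first reviser uses the prescribed record and bits with counter $0$, and best responses follow.

Suppose a minimal tree is rooted at a class $a$ of level $k$. Add an edge of waste at most $k$ from $a$ to a class $b$ of level $0$. The path from $b$ to $a$ in the tree contains an edge from level $0$ to level $k$. Deleting it leaves a tree of no greater waste, rooted at level $0$. Thus $U$ vanishes on some class of level $0$. Following best responses from that class until everybody has revised gives a state $s^*$ with $W(s^*)=0$ in which all counters are zero.

*Step 3: The actual long run.* Fix $\eta>0$ and $m\ge k$, and let $n=\lfloor\eta e^{\beta k}\rfloor$. Draw $X_0$ from $\nu^\beta(\omega)$, so that $X_n$ has law $\mu^\beta$. By (1), the probability of an irregular period among $0,\dots,n-1$ is at most $|S|\eta$. Let $F$ be the event that all these periods are regular and no counter equals $k$ in $X_n$. On $F$, none of these revisers chooses counter $k$, since that value would be handed on to the end.

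Call a stretch of $m$ consecutive periods *free* if no occurrence of $v$ ends in it. A given stretch is free with probability $p_m>0$. By the ergodic theorem and greedy selection, the interval $[h,n)$ contains at least $np_m/(2m)$ disjoint free stretches, with probability tending to one as $\beta\to\infty$.

Condition on $\omega$ and on a history compatible with $F$ up to the start of one of these stretches. Let $c<k$ be the counter being handed on. For large $\beta$, the counter reaches $k$ within the stretch with probability at least

$$\binom m{k-c}e^{-\beta(k-c)}\big(1+|S|e^{-\beta}\big)^{-m}\ \ge\ \frac12\binom mk e^{-\beta k}.\tag{6}$$

Applying this to the stretches in turn gives

$$\limsup_{\beta\to\infty}\ \mu^\beta(\text{no counter equals }k)\ \le\ |S|\eta+\exp\Big(-\frac{\eta\,p_m}{4m}\binom mk\Big).$$

By (5), the last term can be made arbitrarily small by the choice of $m$. As $\eta$ is arbitrary, $\mu^\beta(s^*)\to0$. ∎

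**Remark 1.** The game above gives the two directions the same cost $k$, which allows the proof to cover every violation of the moment condition. With more regular heavy tails, no tie is needed. Suppose that, for some integer $\gamma\ge1$, the number of disjoint free stretches of length $m$ among the first $m^\gamma$ periods tends to infinity in probability. This holds, for instance, if $v$ is a single player whose gaps between revisions in the reduction are i.i.d. with a power-law tail.

Take $k=\gamma+2$, and let the strategy which resets counter $k$ to $0$, with the prescribed record and bits, pay $-(k-1)$. Step 2 now gives $U(a)\ge1$ for every class of level $k$. Repeat Step 3 with $m=\lceil e^\beta\rceil$ and $n=m^\gamma$. An irregular period occurs with probability $O(e^{-\beta})$, and the left side of (6) is bounded away from zero. So some counter equals $k$ with probability tending to one, although the formula strictly favors level $0$.

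## 5 Generalizations and Extensions

The logit form enters the proof of Theorem 1 only through (1). Let $(J_t)$ now be a stationary ergodic sequence of *signals* from any finite alphabet. A *driven family* consists of a finite state space and, for each signal $J$ and each $\beta\ge1$, a stochastic matrix with

$$C^{-1}e^{-\beta w_J(s,s')}\le P_J(s,s')\le Ce^{-\beta w_J(s,s')}.$$

Here $C$ and $w_J(s,s')\in[0,\infty]$ do not depend on $\beta$, and we require $w_u$ to be finite for some nonempty $u\in\mathcal L$. Subject to this requirement, the class includes the mistakes model with error rate $e^{-\beta}$. It also includes logit dynamics in which the signal shifts payoffs, or in which the distribution of the revising set depends on both the signal and the current state.

**Theorem 3.** *For a stationary ergodic sequence over a finite alphabet, the following are equivalent.*

*(i) The sequence is rapidly recurrent.*

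*(ii) Estimate (3) holds for every driven family.*

*(iii) In every driven family, the stochastically stable states are the zeros of $W$.*

*Proof.* Each row of $w_J$ has a zero, because $P_J$ is stochastic for all $\beta$. With zero-waste transitions in place of best responses, Lemma 1 and the Appendix apply with only a change of constants. Hence (i) implies (ii), which implies (iii).

If (i) fails, choose $v\in\mathcal L$ and $k$ as in (5). Let a state consist of one record of $|v|$ signals and one counter. Given the state and the signal, assign waste $0$, $1$ or $k$ to each successor by the rules of Step 1 above, with the current state in the role of the leader and without bits. Take transition probabilities proportional to $e^{-\beta w_J}$. Steps 2 and 3 then give a zero of $W$ whose probability vanishes, so (iii) fails. ∎

## 6 Conclusions

The minimum-waste method does not require independent revision opportunities. Under stationarity, ergodicity and rapid recurrence, the list of possible patterns determines which states survive and the rate at which the others disappear. Rapid recurrence is also necessary, both for asynchronous logit learning after reduction and for driven families as a class.

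We have not determined the exact condition for logit learning with simultaneous revisions, where we prove only sufficiency. Nor do we bound the length of a saturated marker for a general language, or show that the probabilities of the stable states converge.

## A Proof of Theorem 1

We first study random transition matrices which obey a waste matrix up to factors with bounded moments. Lemma 2 shows that this property survives passage to a longer time scale, on which there are fewer classes. Lemma 3 iterates this step, and we then apply it to play observed at occurrences of a marker.

For homogeneous chains, this succession of time scales goes back to Freidlin and Wentzell (1998); see also Scoppola (1993) and Betz and Le Roux (2016). The additional task here is to control the environment on all scales at once.

### A.1 Preliminaries

Fix a probability space with an invertible measure-preserving map $\theta$, which may depend on $\beta$. For a random object $\xi$, write $\xi_n=\xi\circ\theta^n$. All statements refer to sufficiently large $\beta$, and $C$ denotes constants independent of $\beta$.

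A nonnegative random variable $\xi$, depending on $\beta$, is *tame* if $\limsup_{\beta\to\infty}\mathbb E\xi^p<\infty$ for every $p\ge1$. Write $X\lesssim Y$ if $X\le\xi Y$ for some tame $\xi$. An event is *negligible* if its probability is $O(e^{-M\beta})$ for every $M$. We use three facts.

**(F1)** Sums and products of a fixed number of tame variables are tame. So are shifts of a tame variable and averages of any number of its shifts. So is

$$\xi^*=\sup_{\ell\ge1}\ \frac1\ell\sum_{|j|\le\ell}\xi_j.$$

The last claim follows by applying to $\theta$ and $\theta^{-1}$ the dominated ergodic theorem (see Petersen (1983)). For $p>1$, it states that $\|\sup_\ell \ell^{-1}\sum_{0\le j<\ell}\xi_j\|_p\le\frac p{p-1}\|\xi\|_p$.

**(F2)** If $\xi$ is tame and $\varepsilon>0$, the event that $\xi_n>e^{\varepsilon\beta}$ for some $0\le n\le e^{C\beta}$ is negligible. This follows from Markov's inequality and a union bound.

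**(F3)** Suppose $X\ge e^{-C\beta}$ everywhere, and $X\ge e^{-\beta x}/\xi$ outside a negligible event, where $x\ge0$ and $\xi$ is tame. Then $X\gtrsim e^{-\beta x}$, because $e^{C\beta}$ times the indicator of a negligible event is tame.

Let $V$ be any waste matrix on $S$, with set of recurrent states $R$. A random stochastic matrix $K$, depending on $\beta$, is *of type $V$* if it satisfies the following conditions, where a set in the second argument denotes a sum.

- **(T1)** $K(s,s')\lesssim e^{-\beta V(s,s')}$ for all $s,s'$.
- **(T2)** $K(s,b)\gtrsim e^{-\beta V(s,b)}$ for all $s\in R$ and all classes $b$.
- **(T3)** $K(s,R)\gtrsim1$ for all $s$.
- **(T4)** $K(s,s')\ge e^{-C\beta}$ for all $s,s'$.

### A.2 Changing the Time Scale

Suppose $V$ has $k$ classes. Let $r=\min_{a\ne b}V(a,b)>0$ if $k\ge2$, and $r=1$ if $k=1$. Put

$$D(a,b)=\min\sum_{i=1}^h\big(V(a_{i-1},a_i)-r\big),$$

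where the minimum runs over lists of distinct classes $a=a_0,\dots,a_h=b$, and $D(a,a)=0$. The summands are nonnegative, so $D$ is a waste matrix on the classes, and $D\le V$. Define

$$V'(s,s')=\min_{a,b}\ \{V(s,a)+D(a,b)+V(b,s')\}.$$

Since $V(b,s')+V(s',a)\ge D(b,a)$, the matrix $V'$ satisfies the triangle inequality. It has a zero in each row and is thus a waste matrix. For $s\in a$,

$$V'(s,s')=\min_b\{D(a,b)+V(b,s')\},\qquad\text{which equals }D(a,b)\text{ if }s'\in b.\tag{7}$$

A zero $V'(s,s')=0$ forces $s'\in R$. Hence each class of $V'$ is the union of the $V$-classes in one class of $D$. If $k\ge2$, then $D$ has an off-diagonal zero, so $V'$ has fewer than $k$ classes.

**Lemma 2 (The Rescaling Lemma).** *Let $K$ be of type $V$ and let $L=\lceil e^{\beta r}\rceil$. Then $K'=K_0K_1\cdots K_{L-1}$ is of type $V'$. Moreover, $K'(s,b)\gtrsim e^{-\beta V'(s,b)}$ for every $V'$-recurrent state $s$ and every class $b$ of $V$.*

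*Proof.* Property (T4) is inherited from the last factor. Let $\Lambda\ge2$ be a tame variable which serves in (T1)–(T3). Condition on the environment, and let $(Y_n)$ be the chain with transition matrices $K_n$. Let $\delta$ be the smallest positive entry of $V$, or $1$ if there is none. Choose an integer $m\ge1$ with $m\delta\ge\max V$.

*Step 1: Excursions.* An *excursion* from date $n$ to date $n'>n$ is a piece of trajectory with $Y_j\notin R$ for $n<j<n'$. Let $E_{n,n'}(s,s')$ be the probability, given $Y_n=s$, of an excursion ending with $Y_{n'}=s'$. We claim that

$$E_{n,n'}(s,s')\le Ce^{-\beta V(s,s')}\Big(\sum_{j=n}^{n'-1}\Lambda_j\Big)^m\ \prod_{j=n}^{n'-1}\Big(1-\frac1{\Lambda_j}\Big).$$

By the triangle inequality, the values $V(Y_j,Y_{j+1})$ sum to at least $V(s,s')$. Some set of at most $m$ steps already accounts for this much. Take a union bound over the dates and endpoints of these steps. Given the past, a designated step from $y$ to $y'$ at date $j$ has probability at most $\Lambda_je^{-\beta V(y,y')}$. Every other step except the last must end outside $R$, which has conditional probability at most $1-1/\Lambda_j$ by (T3). At most $m+1$ factors of the product are then missing, and each is at least $1/2$. This proves the claim.

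Let $\ell=n'-n$, and let $Q$ be either $(\Lambda^*)_n$ or $(\Lambda^*)_{n'}$. Then $\sum\Lambda_j\le\ell Q$, and the Cauchy–Schwarz inequality gives $\sum1/\Lambda_j\ge\ell/Q$. Therefore

$$E_{n,n'}(s,s')\le Ce^{-\beta V(s,s')}(\ell Q)^me^{-\ell/Q}.$$

Sum over $\ell$. With the tame variable $\zeta=C(\Lambda^*)^{2m+1}\ge\Lambda$, for a suitable $C$, we obtain

$$\sum_{n'>n}E_{n,n'}(s,s')\le\frac{\zeta_n}{|S|^2}e^{-\beta V(s,s')},\qquad\sum_{n<n'}E_{n,n'}(s,s')\le\frac{\zeta_{n'}}{|S|^2}e^{-\beta V(s,s')}.\tag{8}$$

The first sum runs over $n'$ and the second over $n$. Using instead $e^{-x}\le p!\,x^{-p}$ with $p$ large gives

$$\max_{L/2\le n\le L}E_{0,n}(s,s')\lesssim e^{-M\beta}\qquad\text{for every }M.\tag{9}$$

*Step 2: The upper bound.* Consider trajectories from $s$ at date $0$ to $s'$ at date $L$. Those which avoid $R$ at dates $1,\dots,L-1$ are covered by (9). For the others, list the classes visited at these dates and erase loops. This leaves distinct classes $a_0,\dots,a_h$. The trajectory contains the following excursions on successive non-overlapping intervals: one from $s$ at date $0$ to $a_0$, one from $a_{i-1}$ to $a_i$ for each $i$, and one from $a_h$ to $s'$ at date $L$.

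By a union bound over dates and endpoints, the Markov property and (8), a given list contributes at most

$$\zeta_0e^{-\beta V(s,a_0)}\ \prod_{i=1}^h\Big(e^{-\beta V(a_{i-1},a_i)}\sum_{n=0}^{L-1}\zeta_n\Big)\ \zeta_Le^{-\beta V(a_h,s')}.$$

By (F1), $\sum_{n=0}^{L-1}\zeta_n\lesssim e^{\beta r}$. Summing over the finitely many lists yields (T1) for $K'$ and $V'$.

*Step 3: A final window with few transitions.* Choose $\varepsilon>0$ such that $2\varepsilon$ is smaller than $\delta$, than $r$, and than every positive value of $V(a,b)-r$. Put $Z=(\zeta^*)_L$. By (F2) and (9), the following hold outside a negligible event:

- $Z\le e^{\varepsilon\beta}$;
- $\zeta_n\le e^{\varepsilon\beta}$ for $0\le n\le L$;
- $\sum_{s'}E_{0,n}(s,s')\le1/8$ for all $s$ and $L/2\le n\le L$.

By (F3) and (T4), it suffices to prove the lower bounds for such environments. Fix one, and set $\ell=\lfloor L/(8kZ)\rfloor$ and $n_0=L-k\ell$. Then $\ell\ge L/(16kZ)$, $n_0\ge L/2$, and

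$$\sum_{n=n_0}^{L-1}\zeta_n\le k\ell Z\le e^{\beta r}/4.$$

Let $n_0\le n\le n'\le L$, and suppose $Y_n\in a$. By (8), another class is visited by date $n'$ with probability at most $1/4$. If $Y_{n'}\notin R$, an excursion from $R$ to its complement ends at $n'$. This has probability at most $\zeta_{n'}e^{-\beta\delta}\le1/8$. So, with probability at least $1/2$, the chain visits no other class and is in $a$ at date $n'$.

Now let $[n,n+\ell]\subseteq[n_0,L]$ and $b\ne a$. For $n\le j<n+\ell$, consider the event that no class other than $a$ is visited during $[n,j]$, that $Y_j\in a$, and that $Y_{j+1}$ and $Y_{n+\ell}$ lie in $b$. These events are disjoint. By (T2) and the preceding paragraph, from any state of $a$ at date $n$,

$$\Pr(Y_{n+\ell}\in b)\ \ge\ \frac{e^{-\beta V(a,b)}}4\sum_{j=n}^{n+\ell-1}\frac1{\Lambda_j}\ \ge\ \frac{e^{-\beta V(a,b)}}4\cdot\frac{\ell^2}{k\ell Z}\ \ge\ \frac{e^{-\beta(V(a,b)-r)}}{(8kZ)^2}.$$

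Follow a list attaining $D(a,b)$, using one interval of length $\ell$ for each of its at most $k-1$ moves. Use the bound $1/2$ for the remaining time. For all classes $a,b$ and all $y\in a$, this gives

$$\Pr(Y_L\in b\mid Y_{n_0}=y)\ge(8kZ)^{-2k}e^{-\beta D(a,b)}.\tag{10}$$

*Step 4: The lower bounds.* If $Y_{n_0}\notin R$, then either the whole trajectory up to $n_0$ is an excursion, or an excursion from $R$ to its complement ends at $n_0$. Each case has probability at most $1/8$. Hence $\Pr(Y_{n_0}\in R)\ge3/4$ from any initial state. Every class $a$ has $D(a,b)=0$ for some class $b$ contained in a class of $V'$. Thus (10) gives (T3) for $K'$ and $V'$.

Finally, let $Y_0=s$ belong to a class $\alpha$ of $V'$. If $a\subseteq\alpha$ and $b\not\subseteq\alpha$, then $D(a,b)>0$, so $V(a,b)>r+2\varepsilon$. By (8), the chain visits $R\setminus\alpha$ by date $L$ with probability at most $Le^{\varepsilon\beta}e^{-\beta(r+2\varepsilon)}\le1/4$. Hence $\Pr(Y_{n_0}\in\alpha)\ge1/2$. For every class $b$ of $V$ and every $a\subseteq\alpha$, we have $D(a,b)=V'(s,b)$. So (10) gives the last assertion of the lemma, which implies (T2) for $K'$ and $V'$. ∎

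**Lemma 3.** *Let $K$ be of type $V$, and let $\nu$ be a random probability vector with $\nu\circ\theta=\nu K$. Define $U$ from $V$ as in Section 3.1. Then, for all classes $b$ and states $s$,*

$$e^{-\beta U(b)}\lesssim\nu(b)\lesssim e^{-\beta U(b)},\qquad\nu(s)\lesssim\max_ae^{-\beta(U(a)+V(a,s))}.$$

*Proof.* We first prove these bounds with some numbers $\tilde U(a)$ in place of $U(a)$, which depend only on the wastes $V(a,b)$ between classes. We use induction on the number $k$ of classes. Note that $\nu\circ\theta^L=\nu K'$, and that a bound on $\nu\circ\theta^L$ transfers to $\nu$ by (F1).

If there is a single class $a$, then $V'(s,s')=V(a,s')$. Properties (T1) and (T3) of $K'$ give the bounds with $\tilde U(a)=0$.

If $k\ge2$, apply the induction hypothesis to $K'$, $V'$ and $\theta^L$. It provides numbers $\tilde U'(\alpha)$ for the classes $\alpha$ of $V'$. Put

$$\tilde U(b)=\min_\alpha\{\tilde U'(\alpha)+D(\alpha,b)\}.$$

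By (7), these numbers depend only on the wastes between classes of $V$. Again by (7), the induction bound $\nu(s)\lesssim\max_\alpha e^{-\beta(\tilde U'(\alpha)+V'(\alpha,s))}$ gives both upper bounds. For the lower bound, Lemma 2 shows that, for each $\alpha$,

$$(\nu\circ\theta^L)(b)\ge\nu(\alpha)\min_{s\in\alpha}K'(s,b)\gtrsim e^{-\beta(\tilde U'(\alpha)+D(\alpha,b))}.$$

This completes the induction.

To identify $\tilde U$, consider the nonrandom chain on the set of classes whose transition probabilities from $a$ are proportional to $e^{-\beta V(a,b)}$. On a one-point probability space, it is of type $(V(a,b))_{a,b}$, with singleton classes. By what was just proved, its invariant probability of $a$ lies within constant factors of $e^{-\beta\tilde U(a)}$. By (4), it lies within constant factors of $e^{-\beta U(a)}$. Hence $\tilde U=U$. ∎

### A.3 Observing Play at a Marker

*Proof of Theorem 1.* Take $A$, $B$ and $n_B$ from Lemma 1. We work on $B$ with the conditional probability, and denote expectations under it by $\mathbb E_B$. Let $\rho$ be the first return time to $B$. The first-return map is invertible and measure preserving. Kac's formula (see Petersen (1983)) states that, for $g\ge0$,

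$$\mathbb E\,g=\Pr(B)\ \mathbb E_B\sum_{t=0}^{\rho-1}g\circ\sigma^t.\tag{11}$$

In particular, the first occurrence of $B$ at a nonnegative date is at $n$ with probability $\Pr(B)\Pr(\rho>n\mid B)$. Rapid recurrence, applied to the pattern defining $B$, therefore implies that $\rho$ has all moments.

Let $\theta$ be the $n_B$-th power of the first-return map, and let $\tau\ge n_B$ be the time it takes. Then $\tau$ is tame. Put $K=P_{\omega[\tau]}$ and $\nu=\nu^\beta$. By (2), $\nu\circ\theta=\nu K$.

*Step 1: $K$ is of type $V$.* The pattern $\omega[\tau]$ ends with $u$, which gives (T4).

Let $\delta_0$ be the smallest positive finite one-period waste, or $1$ if there is none. Choose an integer $m_0\ge\Delta/\delta_0$. A path with total waste at least $x$, where $0\le x\le\Delta$, has at most $m_0$ steps whose wastes already sum to at least $x$. A union bound over their dates and endpoints, together with (1), gives for every pattern $v$

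$$P_v(s,s')\le C(|v|+1)^{m_0}e^{-\beta x}\qquad\text{whenever }0\le x\le\min\{w_v(s,s'),\Delta\}.\tag{12}$$

Since $A$ occurs at $0$ and at $\tau$, we have $w_{\omega[\tau]}\ge V$. Thus (12) gives (T1).

Fix any state $s$, any class $b$ and some $s'\in b$. By Lemma 1(b), there is a date $t\le n_B\le\tau$ at which $A$ occurs and at which play started from $s$ is in $s'$ with probability at least $|S|^{-n_B}e^{-\beta V(s,b)}$. Outside a negligible event, $\tau|S|e^{-\beta\delta_0}\le1/2$. In that case, with conditional probability at least $1/2$, no waste occurs between $t$ and $\tau$. Then either $t=\tau$ or $V(s',X_\tau)=0$, so $X_\tau\in b$. By (F3), $K(s,b)\gtrsim e^{-\beta V(s,b)}$. This gives (T2), and choosing $b$ with $V(s,b)=0$ gives (T3).

*Step 2: The upper bound in (3).* On $B$ we have $w_{\omega[t]}\ge H$ for every $t\ge0$. By (2), (11) and (12),

$$\mu^\beta(s)\le C\sum_ye^{-\beta H(y,s)}\ \mathbb E_B\big[\rho^{m_0+1}\nu(y)\big].$$

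Since $\rho$ is tame, Lemma 3 and then Lemma 1(a) yield

$$\mu^\beta(s)\le C\max_{a,y}e^{-\beta(U(a)+V(a,y)+H(y,s))}\le Ce^{-\beta W(s)}.$$

*Step 3: The lower bound in (3).* Choose a class $a$ with $W(s)=U(a)+H(a,s)$. Applying Lemma 1(b) to each pair $(y,s)$ with $y\in a$ shows that, on $B$,

$$\sum_{t=0}^{n_B}(\nu\circ\sigma^t)(s)\ge|S|^{-n_B}e^{-\beta H(a,s)}\,\nu(a).$$

The unconditional expectation of the left side is $(n_B+1)\mu^\beta(s)$. By Lemma 3, $\nu(a)\ge e^{-\beta U(a)}/\xi$ for some tame $\xi$. Jensen's inequality now gives

$$\mu^\beta(s)\ge\frac{\Pr(B)\,|S|^{-n_B}}{(n_B+1)\,\mathbb E_B\xi}\ e^{-\beta W(s)},$$

and $\mathbb E_B\xi$ stays bounded as $\beta\to\infty$. ∎
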